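# Sharp Emergence Bounds for Arbitrary Weight Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Achille and Soatto related the information in the weights of a layer to the minimality and disentanglement of its activations, assuming independent log-normal weights, an improper prior, and approximately Gaussian activations. We prove such a relation for every distribution of the weights, with no Gaussian approximation and with optimal constants. For normalized isotropic inputs, mutual information plus total correlation per neuron is at most the information per weight relative to a Gaussian prior. For Gaussian inputs we obtain a two-sided bound that closes to within $1/\dim(x)$ for isotropic Gaussian weight noise. We then remove the prior. Under a rotational symmetry of the learning problem, a network with normalized isotropic input retains about the test datum at most a fraction $2/\dim(x)$ of the Shannon information that its weights contain about the training set. For spherical inputs we find the optimal fraction at every width. The resulting multi-layer bound is tight at every depth.

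## 1. Introduction

A trained network holds information in two places. Its weights hold information about the training set, which controls generalization. Its activations hold information about the test input, which controls sensitivity to nuisances.

Achille and Soatto (2018) connected the two through their *emergence bound*. Consider a layer $z=Wx$ with $d$ inputs and $m$ outputs. Let $W=\epsilon\odot\hat W$ with independent $\epsilon_{ij}\sim\log\mathcal N(-\alpha/2,\alpha)$, and let $x$ have uncorrelated components of bounded kurtosis. The bound reads

$$
g(\alpha)\le \frac{I(x;z)+\mathrm{TC}(z)}{m}\le g(\alpha)+O(1/d),\qquad g(\alpha)=-\tfrac12\log(1-e^{-\alpha}), \tag{1}
$$

where TC is the total correlation.

This result has three limitations. It covers one family of factorized weight distributions. Its derivation replaces the activations by Gaussians without estimating the error. Finally, $\alpha$ is linked to information through an improper prior, and hence only up to an arbitrary constant. One is left to ask: *Does the information in the weights control the activations by itself, whatever distribution the training algorithm produces, and at what exchange rate?*

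We show that it does.

- **(a)** For any distribution of the weights, their divergence from a Gaussian prior bounds $I+\mathrm{TC}$ given the input norm, with an optimal constant (Proposition 1).
- **(b)** A two-sided bound of the form (1) holds for arbitrary, possibly dependent, weights, with explicit errors (Proposition 2). In the original model we prove (1), up to an explicit error, for independent inputs, and show that uncorrelated inputs do not suffice (Proposition 3).
- **(c)** The upper bound has a version with no prior, whose optimal constant we find for spherical inputs and all $m,d$ (Propositions 4 and 5). It bounds sensitivity to nuisances by the Shannon information $I(w;\mathcal D)$ itself (Corollary 6).
- **(d)** The bounds extend to deep networks and remain tight (Corollary 7).

### 1.1 Related work

The closest later work is by Achille, Paolini and Soatto (2019). They extend the emergence bound using Fisher information and an "effective" information in the activations, by means of Gaussian perturbations and local approximations. Adilova et al. (2023, 2026) prove that continuous dropout makes $I(x;z)$ finite. He and Goldfeld (2024) bound contraction coefficients for specific kinds of noise, and Gabrié et al. (2018) give asymptotic formulas for random weight matrices. We know of no earlier emergence bound that holds for arbitrary weight distributions.

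Our tools come from entropic Brascamp–Lieb inequalities. For Proposition 1 we apply the Gaussian inequality (Carlen and Cordero-Erausquin, 2009) in weight space, treating each test input as a projection of the weights. For Proposition 4 we use the heat flow method of Carlen, Lieb and Loss (2004), which Barthe et al. (2011) developed on the rotation group. Part (i) of Lemma A.3 is essentially their inequality, with $\lambda_1+\lambda_2$ in place of $2\lambda_1$. To reach the optimal constant for narrow layers, we tune an anisotropic heat flow to the width.

Our prior-free measure of information is known in physics as asymmetry, or relative entropy of frameness (Gour et al., 2009). The idea of exploiting the rotational symmetry of a training algorithm comes from lower bounds on sample complexity (Ng, 2004; Warmuth et al., 2024).

## 2. Preliminaries

Unless stated otherwise, the training set $\mathcal D$ is fixed. The weights have law $q=q(\cdot|\mathcal D)$ and are independent of the test input $x\in\mathbb R^d\setminus\{0\}$, where $d\ge2$. We write $W_i$ for the $i$-th row of $W$, and $\|\cdot\|$ for the Euclidean or operator norm.

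The total correlation is $\mathrm{TC}(z)=\mathrm{KL}(p(z)\,\|\prod_i p(z_i))$. The chain rule gives

$$
I(x;z)+\mathrm{TC}(z)=\sum_i I(x;z_i)+\mathrm{TC}(z|x)=\min_{\pi_1,\dots,\pi_m}\mathbb E_x\,\mathrm{KL}\Big(p(z|x)\,\Big\|\prod_i\pi_i\Big). \tag{2}
$$

The negentropy of a real random variable is $\mathrm{Neg}(\xi)=\frac12\log(2\pi e\operatorname{Var}\xi)-h(\xi)\ge0$, where $h$ is differential entropy.

### 2.1 Geometry of the input

Set

$$
r=\|x\|,\qquad u=x/r,\qquad M=\mathbb E[uu^T].
$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $M$ sum to one, so $1/\lambda_1$ is an effective dimension of the data. We call the input

- **normalized** if $r=1$;
- **isotropic** if $M=\mathrm{Id}/d$;
- **spherical** if its law is rotation invariant;
- **$\kappa$-regular** if its components are independent, with mean 0, variance 1, fourth moments at most $\kappa$, and densities bounded by $\kappa$.

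For normalized inputs, conditioning on $r$ can be dropped from all statements below.

## 3. Duality for arbitrary weights

Let $p$ be a prior with independent rows $W_i\sim\mathcal N(0,\sigma_i^2\mathrm{Id})$, for any choice of $\sigma_i>0$. The information in the weights and the information per weight are

$$
K=\mathrm{KL}(q\,\|\,p),\qquad k=K/(md).
$$

Thus $K$ is the usual regularizer of variational and PAC-Bayes learning.

**Proposition 1 (Information per neuron and per weight, Appendix A.1).** *Let $z=Wx$. For every input distribution and every $q$,*

$$
I(x;z|r)+\mathrm{TC}(z|r)\le\lambda_1K .
$$

*The constant $\lambda_1$ is optimal for every centered normalized input. In particular, for normalized isotropic inputs,*

$$
\frac{I(x;z)+\mathrm{TC}(z)}{\dim(z)}\le\frac{\mathrm{KL}(q\,\|\,p)}{\dim(W)} .
$$

The Data Processing Inequality (DPI) would give the constant 1. The gain arises because an input probes the weights in only one direction, and a limited amount of information must be shared among all directions.

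We next remove the conditioning on $r$ and add a lower bound. For weights with finite second moments, define

$$
\hat W=\mathbb EW,\qquad \alpha_i=\log\frac{\mathbb E\|W_i\|^2}{\|\hat W_i\|^2},\qquad \bar g=\frac1m\sum_i g(\alpha_i),\qquad \bar\tau=\frac1m\sum_i\frac{\sum_j\hat W_{ij}^4}{\|\hat W_i\|^4}.
$$

Rows with $\hat W_i=0$ contribute zero to these sums and to the one in (3). In the log-normal model $\alpha_i=\alpha$. When the entries within each row have comparable magnitudes, $\bar\tau=O(1/d)$.

**Proposition 2 (Uniform bound for one layer, Appendix A.2).** *Let $x$ be centered with identity covariance, and let $q$ be any law with finite second moments. Put $J=-\frac12\mathbb E\log(r^2/d)$ and $\eta=\|dM-\mathrm{Id}\|$. Then*

$$
\bar g-\frac1m\sum_i\mathrm{Neg}(\hat W_ix)\le\frac{I(x;z)+\mathrm{TC}(z)}m\le k+J+\eta\,(2k+\sqrt k), \tag{3}
$$

*where the lower bound is void if a negentropy is infinite. In particular:*

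*(i) If $x$ is standard Gaussian, then*

$$
\bar g\le\frac{I(x;z)+\mathrm{TC}(z)}m\le k+\frac1d .
$$

*(ii) If $x$ is $\kappa$-regular, then for a constant $C$ depending only on $\kappa$,*

$$
\bar g-C\bar\tau\le\frac{I(x;z)+\mathrm{TC}(z)}m\le k+\frac{C(1+k)}d .
$$

**Remark (Tightness).** Take independent rows $W_i\sim\mathcal N(\hat W_i,s_i^2\mathrm{Id})$ and $\sigma_i^2=\mathbb E\|W_i\|^2/d$. Then $k=\frac1m\sum_i\log(\sigma_i/s_i)=\bar g$. Both sides of (i) are therefore attained to within $1/d$, at every level of information.

For independent multiplicative noise, the lower bound gives the correct leading term whenever $\bar\tau$ is small.

**Proposition 3 (Multiplicative noise, Appendix A.3).** *Let $W=\epsilon\odot\hat W$, where $\hat W$ has nonzero rows. Let the $\epsilon_{ij}$ be i.i.d. with mean 1, second moment $e^\alpha$, finite fourth moment and finite differential entropy. If $x$ is $\kappa$-regular, then*

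$$
\left|\frac{I(x;z)+\mathrm{TC}(z)}m-g(\alpha)\right|\le C\bar\tau,
$$

*where $C$ depends only on $\kappa$ and the noise law. In contrast, for every such $W$, the left side is unbounded over centered inputs with uncorrelated components of kurtosis at most 6.*

The Gaussian approximation behind (1) is thus a real restriction, which does not follow from the other hypotheses in any dimension.

## 4. Duality without a prior

Consider now any network whose first operation is fully connected. Write its parameters as $w=(W,w')$, with $W\in\mathbb R^{m\times d}$, and its representation as $z=F(Wx,w')$, with $F$ measurable. The joint law $q$ of $w$ is arbitrary.

Let $R$ be uniform on $SO(d)$ and independent of everything else. The **orientation information** of the weights is

$$
A(w)=I(R;V),\qquad V=(WR^{-1},w').
$$

It measures how much the weights reveal about the coordinate frame of the input. It is unchanged by rescaling the rows of $W$ and involves no arbitrary constant.

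Call a prior *invariant* if it is preserved by all maps $(W,w')\mapsto(WQ,w')$ with $Q\in SO(d)$. For such a prior, $\mathrm{KL}(\mathrm{law}(V|R)\,\|\,p)=\mathrm{KL}(q\,\|\,p)$ for every $R$. The average of the left side is at least $I(R;V)$, with equality when $p$ is the law of $V$, which is invariant. Hence

$$
A(w)=\min_{p\ \text{invariant}}\mathrm{KL}(q\,\|\,p). \tag{4}
$$

In particular, $A(W)\le K$.

**Proposition 4 (Prior-free duality, Appendix A.4).** *For every input distribution and every $q$,*

$$
I(x;z|r)\le\Lambda\,A(w),\qquad \Lambda=\lambda_1+\lambda_2 . \tag{5}
$$

*If the input is spherical, then (5) holds with*

$$
\Lambda=\frac{2}{2d-m_*-1},\qquad m_*=\min(m,d-1). \tag{6}
$$

**Proposition 5 (Optimality, Appendix A.5).** *For every $m$, $d$ and spherical input, the constant (6) is optimal, already for $z=Wx$. No reverse inequality holds in general: for even $d\ge4$ and $m=2$, there are weights with $A(W)=K=\infty$ and $I(x;z|r)+\mathrm{TC}(z|r)=0$ for every input.*

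The optimal exchange rate therefore increases from $1/(d-1)$ for one neuron to $2/d$ for a square layer, and stays there at all larger widths.

To pass to Shannon information, let the task $\theta$ and the dataset $\mathcal D$ be random. Assume that $w$ depends on $\theta$ only through $\mathcal D$, and that the test sample is independent of $(\mathcal D,w)$ given $\theta$. Quantities involving activations are computed for fixed $(\theta,\mathcal D)$ and then averaged.

Let $A_0$ be the orientation information of the marginal $q(w)=\mathbb E\,q(w|\mathcal D)$. Following Achille and Soatto, a nuisance $n$ is a variable of the test sample that is independent of the label $y$, and

$$
\tilde I(W;\mathcal D)=\mathrm{KL}\Big(q(W|\mathcal D)\,\Big\|\prod_{i,j}q(W_{ij})\Big).
$$

Here $q(W_{ij})$ are the true marginals, with no log-uniform approximation.

**Corollary 6 (Emergence from Shannon information, Appendix A.6).** *Let $\Lambda$ bound the constant of Proposition 4 for all tasks.*

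*(i) We have $\mathbb E\,I(x;z|r)\le\Lambda\,[I(w;\mathcal D)+A_0]$. If $A_0=0$ and the input is normalized and isotropic, then for every nuisance $n$,*

$$
\mathbb E\,[I(z;y)+I(z;n)]\le\mathbb E\,I(x;z)\le\frac2d\,I(w;\mathcal D).
$$

*(ii) Let $A_0=0$ and $z=Wx$, with the rows of $W$ independent given $\mathcal D$. Then*

$$
\mathbb E\,[I(x;z|r)+\mathrm{TC}(z|r)]\le\Lambda\,\mathbb E\,\tilde I(W;\mathcal D).
$$

*If the input is standard Gaussian for every task, then for an absolute constant $C$,*

$$
\mathbb E\,\frac{I(x;z)+\mathrm{TC}(z)}m\le\frac{\mathbb E\,\tilde I(W;\mathcal D)}{m(d-1)}+\frac Cd .
$$

**Remark (When $A_0$ vanishes).** Suppose that the law of $\mathcal D$, averaged over tasks, is unchanged when all inputs are rotated together. Suppose also that rotating the inputs by $Q$ changes the trained weights, in law, to $(WQ^{-1},w')$. Then $q(w)$ is invariant, so $A_0=0$. Stochastic gradient descent has the second property when the first layer is initialized with i.i.d. centered Gaussians, with or without momentum, weight decay or isotropic noise. Individual tasks need no symmetry.

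## 5. Stacking layers

Let $z_0=x$, $\zeta_l=W^lz_{l-1}$ and $z_l=\phi_l(\zeta_l)$ for $l=1,\dots,L$. Assume that $z_0,\dots,z_{L-1}$ are normalized. The maps $\phi_l$ are otherwise arbitrary measurable functions.

**Corollary 7 (Multi-layer case, Appendix A.7).**

*(i) Let the layers be independent, and let $\Lambda_l$ be the constant of Proposition 4 for the input $z_{l-1}$. Then*

$$
I(x;z_L)\le\min_l\Lambda_lA(W^l).
$$

*For every $d$ and $L$, there are networks of width $d$ and depth $L$ for which the ratio of the two sides is arbitrarily close to 1.*

*(ii) Let the layers have any joint law, with divergence $K$ from the product of their Gaussian priors. Suppose that $\|\mathbb E[z_{l-1}z_{l-1}^T\,|\,W^1,\dots,W^{l-1}]\|\le\lambda$ almost surely for all $l$. Then the vector $\zeta$ of all pre-activations satisfies*

$$
I(x;\zeta)+\mathrm{TC}(\zeta)\le\lambda K .
$$

The multi-layer bound of Achille and Soatto drops the total correlation. Part (ii) retains it, including the dependence between neurons in different layers.

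## 6. Discussion and conclusion

The upper half of the duality between weights and activations does not depend on a noise model. It follows from the linear action of the weights, and its strength is set by the effective dimension of the input. The lower half holds for general weights in terms of their signal-to-noise ratio, but not in terms of their information.

We have not determined the best constant in (5) for each non-spherical input. We also do not prove that any particular optimizer keeps the information in the weights small. The bounds describe what follows when it does.

## Appendix A. Proofs of theorems

We write $\gamma$ for the standard Gaussian measure in any dimension, and identify a random variable with its law inside KL. We use three published results.

**(F1)** If orthogonal projections $P_j$ and numbers $c_j\ge0$ satisfy $\sum_jc_jP_j=\mathrm{Id}$, then every random vector $\xi$ satisfies

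$$
\sum_jc_j\,\mathrm{KL}(P_j\xi\,\|\,\gamma)\le\mathrm{KL}(\xi\,\|\,\gamma),
$$

where each Gaussian on the left lives on the range of $P_j$. See Barthe et al. (2011, Section 3.1), with the duality of Carlen and Cordero-Erausquin (2009, Theorem 2.1). The same holds if $\sum_jc_jP_j\preceq\mathrm{Id}$, by completing the sum with rank-one terms.

**(F2)** If $\xi_j$ are independent and centered, with finite fourth moments and $\mathrm{Neg}(\xi_j)\le N_0$, then

$$
\mathrm{Neg}\Big(\sum_j\xi_j\Big)\le C(N_0)\,\frac{\sum_j\mathbb E\xi_j^4}{(\sum_j\mathbb E\xi_j^2)^2}
$$

(Bobkov et al., 2014, Theorem 1.2).

**(F3)** If $\xi$ has finite variance and $Z\sim\gamma$ is independent of it, then $I(\xi;t\xi+Z)=\frac{t^2}2\operatorname{Var}\xi+o(t^2)$ as $t\to0$ (Guo et al., 2005, Lemma 1).

Rescaling the rows of $W$ does not change $I+\mathrm{TC}$, so in the one-layer proofs we take $\sigma_i=1$.

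### A.1 Proof of Proposition 1

**Lemma A.1.** *For every $q$, we have $\mathbb E_u\,\mathrm{KL}(Wu\,\|\,\gamma)\le\lambda_1K$, where the divergence is computed for fixed $u$.*

*Proof.* Assume $K<\infty$. For a unit vector $u$, the map $W\mapsto Wuu^T$ is an orthogonal projection of $\mathbb R^{m\times d}$. Its range is identified isometrically with $\mathbb R^m$ by $Wuu^T\mapsto Wu$.

Let $u_1,\dots,u_N$ be independent copies of $u$, and put $M_N=\frac1N\sum_ju_ju_j^T$. The average of the corresponding projections is $W\mapsto WM_N$, which has norm $\|M_N\|$. By (F1),

$$
\frac1N\sum_j\mathrm{KL}(Wu_j\,\|\,\gamma)\le\|M_N\|\,K .
$$

Each summand lies in $[0,K]$, so the law of large numbers gives the claim. ∎

Now apply (2) conditionally on $r$, with $\pi_i=\mathcal N(0,r^2)$. This gives

$$
I(x;z|r)+\mathrm{TC}(z|r)\le\mathbb E_u\,\mathrm{KL}(Wu\,\|\,\gamma)\le\lambda_1K .
$$

For optimality, let $v$ be a unit top eigenvector of $M$, and let $W$ be a standard Gaussian matrix shifted by $te_1v^T$. Then $K=t^2/2$ and $z_1=t\,v\cdot x+Z$, with $Z\sim\gamma$ independent of $x$. Since $\operatorname{Var}(v\cdot x)=\lambda_1$, (F3) shows that $I(x;z_1)/K\to\lambda_1$ as $t\to0$. ∎

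### A.2 Proof of Proposition 2

**Lemma A.2.** *Let $x$ be $\kappa$-regular and let $b$ be a unit vector. Put $S=\sum_jb_j^2x_j^2$ and $\tau=\sum_jb_j^4$. Then, with $C=C(\kappa)$,*

$$
\mathbb P(S<\tfrac12)\le4\kappa\tau,\qquad -\mathbb E\log S\le C\tau,\qquad \eta\le C/d .
$$

*Proof.* We have $\mathbb ES=1$ and $\operatorname{Var}S\le\kappa\tau$, so Chebyshev's inequality gives the first claim.

Let $T=\sum_jb_j^2\log^+(1/x_j^2)$. Concavity of the logarithm gives $-\log S\le T$. The density bound and independence give $\mathbb ET\le C$ and $\operatorname{Var}T\le C\tau$. For $s\ge\frac12$ we have $s-1-\log s\le(s-1)^2/s\le2(s-1)^2$. With $B=\{S<\frac12\}$, it follows that

$$
\begin{aligned}
-\mathbb E\log S&=\mathbb E[S-1-\log S]\le2\kappa\tau+\mathbb E[T\mathbf 1_B]\\
&\le2\kappa\tau+\mathbb ET\;\mathbb P(B)+\sqrt{\operatorname{Var}T\;\mathbb P(B)}\le C\tau .
\end{aligned}
$$

For the last claim, fix $i,j$, possibly equal. We estimate $dM_{ij}=\mathbb E[x_ix_j/(r^2/d)]$. Let $S'=\frac1d\sum_{l\ne i,j}x_l^2$, which is independent of $(x_i,x_j)$.

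Since $\mathbb Ee^{-tx_l^2}\le e^{-t+\kappa t^2/2}$, Chernoff's bound with $t=1/(2\kappa)$ gives $\mathbb P(S'<\frac12)\le e^{1-d/(8\kappa)}$. The integrand is at most $d$ in absolute value, so this event contributes $O(d^{-2})$. On its complement there are two cases.

*Case $i\neq j$.* Put $\psi(a,a')=1/(S'+a+a')$. As $x_i,x_j$ are independent and centered, in $\mathbb E[x_ix_j\psi(x_i^2/d,x_j^2/d)\,|\,S']$ we may replace $\psi(a,a')$ by

$$
\psi(a,a')-\psi(a,0)-\psi(0,a')+\psi(0,0).
$$

This is at most $16aa'$ in absolute value, because $|\partial_a\partial_{a'}\psi|\le16$. Third moments are bounded, so $dM_{ij}=O(d^{-2})$.

*Case $i=j$.* The integrand differs from $x_i^2/S'$ by at most $4x_i^4/d$. Moreover,

$$
1/S'=1-(S'-1)+(S'-1)^2/S',
$$

with $\mathbb E(S'-1)=-1/d$ and $\mathbb E(S'-1)^2=O(1/d)$. Hence $dM_{ii}=1+O(1/d)$.

The absolute row sums of the symmetric matrix $dM-\mathrm{Id}$ are therefore $O(1/d)$, and they bound its norm. ∎

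*Lower bound in (3).* Let $\xi=\hat W_ix$. Then $\operatorname{Var}\xi=\operatorname{Cov}(\xi,z_i)=\|\hat W_i\|^2$ and $\operatorname{Var}z_i=\mathbb E\|W_i\|^2$. The best linear predictor of $\xi$ from $z_i$ thus has mean squared error $(1-e^{-\alpha_i})\operatorname{Var}\xi$. Since Gaussians maximize entropy at given variance,

$$
I(x;z_i)\ge I(\xi;z_i)\ge h(\xi)-\tfrac12\log\big(2\pi e(1-e^{-\alpha_i})\operatorname{Var}\xi\big)=g(\alpha_i)-\mathrm{Neg}(\xi).
$$

Sum over $i$ and use (2).

*Upper bound in (3).* Assume $K,J<\infty$, and put $\rho=r/\sqrt d$. For fixed $x$, comparing the two Gaussian densities gives

$$
\mathrm{KL}\big(Wx\,\|\,\mathcal N(0,d\,\mathrm{Id})\big)=\mathrm{KL}(Wu\,\|\,\gamma)-m\log\rho+\tfrac12(\rho^2-1)\,\mathbb E\|Wu\|^2 .
$$

Let $\Delta=\mathrm{Id}-dM$, which has trace zero and norm $\eta$. Averaging over $x$ and using (2) and Lemma A.1, we obtain

$$
\frac{I(x;z)+\mathrm{TC}(z)}m\le d\lambda_1k+J+\frac1{2md}\,\mathbb E\operatorname{tr}(W\Delta W^T). \tag{7}
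$$

The last term vanishes if $\eta=0$. Otherwise, for $0<\beta<1$, the Donsker–Varadhan inequality gives

$$
\frac\beta{2\eta}\,\mathbb E\operatorname{tr}(W\Delta W^T)\le K-\frac m2\log\det\Big(\mathrm{Id}-\frac\beta\eta\Delta\Big)\le K+\frac{md\,\beta^2}{4(1-\beta)} .
$$

Here we used $\operatorname{tr}\Delta=0$ and $-\log(1-t)-t\le t^2/(2(1-|t|))$ for $|t|<1$. The last term of (7) is therefore at most

$$
\eta\inf_{0<\beta<1}\Big[\frac k\beta+\frac\beta{4(1-\beta)}\Big]=\eta\,(k+\sqrt k).
$$

Since $d\lambda_1\le1+\eta$, this proves (3).

*Special cases.* For Gaussian $x$, the negentropies and $\eta$ vanish. Also $J=\frac12[\log(d/2)-\Psi(d/2)]\le1/d$, by the digamma bound $\log t-\Psi(t)\le1/t$.

For $\kappa$-regular $x$ we have $h(x_j)\ge-\log\kappa$, so (F2) bounds the average negentropy in (3) by $C\bar\tau$. Lemma A.2 with $b_j^2=1/d$ gives $J,\eta\le C/d$. ∎

### A.3 Proof of Proposition 3

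The lower bound follows from Proposition 2(ii). The rows are independent, so by (2) it suffices to prove the upper bound for one row. Rescale its mean to a unit vector $b$, and take $S,\tau$ as in Lemma A.2.

We have $\operatorname{Var}z_i=e^\alpha$ and $\operatorname{Var}(z_i|x)=(e^\alpha-1)S$. Therefore

$$
I(x;z_i)=h(z_i)-h(z_i|x)\le g(\alpha)-\tfrac12\mathbb E\log S+\mathbb E_x\,\mathrm{Neg}(z_i|x).
$$

For fixed $x$, apply (F2) to the nonzero summands $(\epsilon_{ij}-1)b_jx_j$. It gives $\mathrm{Neg}(z_i|x)\le C\sum_jb_j^4x_j^4/S^2$. This ratio is always at most 1, and it is at most $4\sum_jb_j^4x_j^4$ when $S\ge\frac12$. Its mean is thus at most $8\kappa\tau$. With Lemma A.2, we conclude that $I(x;z_i)\le g(\alpha)+C\tau$.

For the last assertion, take $x=t^\nu x'$ with $0<t<1$ and $x'\sim\gamma$. Here $\nu$ is independent of $x'$, equals $0$ with probability $\frac12$, and is otherwise uniform on $\{1,\dots,N\}$. The components of $x$ are centered and uncorrelated, with kurtosis

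$$
3\,\mathbb Et^{4\nu}/(\mathbb Et^{2\nu})^2\le3/\mathbb Et^{2\nu}\le6 .
$$

Since $W_ix'\ne0$ almost surely, $\log|z_i|/\log t\to\nu$ almost surely as $t\to0$. The DPI and lower semicontinuity of mutual information give

$$
\liminf_{t\to0}I(x;z_i)\ge H(\nu)\ge\tfrac12\log N .
$$

As $N$ is arbitrary, (2) completes the proof. ∎

### A.4 Proof of Proposition 4

Equip $G=SO(d)$ and the unit sphere with their uniform probability measures, and write $\mathrm{Ent}(f)=\int f\log f$. If $R$ has density $f$ on $G$, let $f^u$ be the density of $Ru$.

**Lemma A.3.** *Let $f$ be a probability density on $G$.*

*(i) For any random unit vector $u$, we have $\mathbb E_u\mathrm{Ent}(f^u)\le(\lambda_1+\lambda_2)\,\mathrm{Ent}(f)$.*

*(ii) Let $u$ be uniform and $1\le m\le d-2$. If $f$ is invariant under left multiplication by $G_0=\{\mathrm{Id}_m\}\times SO(d-m)$, then*

$$
\mathbb E_u\mathrm{Ent}(f^u)\le\frac2{2d-m-1}\,\mathrm{Ent}(f).
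$$

*Proof.* Write $v\wedge\omega=v\omega^T-\omega v^T$. Give the antisymmetric matrices the norm $|\cdot|$ for which the $E_{ij}=e_i\wedge e_j$, $i<j$, are orthonormal. Let $X_{ij}$ be differentiation along left multiplication by $e^{tE_{ij}}$, on $G$ or on the sphere.

Fix $s\in(0,1]$, with $s=1$ in case (i). Let $\Gamma$ multiply $E_{ij}$ by $\sqrt s$ when $j\le m$, and fix the other basis elements. Define

$$
\nabla f=\Gamma\sum_{i<j}(X_{ij}f)E_{ij},\qquad \mathcal L=\sum_{i<j}X_{ij}^2-(1-s)\sum_{i<j\le m}X_{ij}^2 .
$$

If a function $\varphi$ on the sphere has spherical gradient $v$ at $\omega$, then $\nabla\varphi(\omega)=\Gamma(v\wedge\omega)$.

*Step 1: heat flow.* The operator $\mathcal L$ is symmetric and elliptic on the compact connected group $G$. Hence $f_t=e^{t\mathcal L}f$ is smooth and positive for $t>0$. It tends to $f$ in $L^1$ as $t\to0$, and to 1 uniformly as $t\to\infty$.

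The value $f_t^u(Ru)$ is the average of $f_t(RQ)$ over the rotations $Q$ that fix $u$. Left and right multiplications commute, so $(X_{ij}f_t)^u=X_{ij}(f_t^u)$. In particular, $f_t^u$ solves the same heat equation on the sphere. With $\mathcal F(f)=\int|\nabla f|^2/f$, integration by parts gives

$$
\mathrm{Ent}(f_t)=\int_t^\infty\mathcal F(f_{t'})\,dt',\qquad \mathrm{Ent}(f_t^u)=\int_t^\infty\mathcal F(f^u_{t'})\,dt'. \tag{8}
$$

*Step 2: reduction to linear algebra.* Suppose that subspaces $T(\omega)$, with orthogonal projections $\Pi(\omega)$, have two properties:

- For all $t>0$ and all $u$, we have $\nabla f_t^u(\omega)\in T(\omega)$ for almost every $\omega$.
- For every $R\in G$, we have $\mathbb E_u\Pi(Ru)\preceq c\,\mathrm{Id}$.

Let $R\sim f_t$, and put $Y=\nabla\log f_t(R)$ and $Y_u=(\nabla\log f_t^u)(Ru)$. The commutation in Step 1 says that $Y_u=\mathbb E[Y|Ru]$ for fixed $u$. Consequently,

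$$
\mathbb E|Y_u|^2=\mathbb E\langle Y_u,Y\rangle=\mathbb E\langle Y_u,\Pi(Ru)Y\rangle .
$$

By Cauchy–Schwarz, $\mathcal F(f_t^u)=\mathbb E|Y_u|^2\le\mathbb E|\Pi(Ru)Y|^2$. Averaging over $u$ gives $\mathbb E_u\mathcal F(f_t^u)\le c\,\mathcal F(f_t)$. By (8),

$$
\mathbb E_u\mathrm{Ent}(f_t^u)\le c\,\mathrm{Ent}(f_t)\le c\,\mathrm{Ent}(f).
$$

Lower semicontinuity of entropy and Fatou's lemma let us send $t\to0$. It remains to find $T$ and $c$.

*Step 3: case (i).* Take $T(\omega)=\{v\wedge\omega:v\perp\omega\}$. For such $v$ and antisymmetric $B$, we have $|v\wedge\omega|=\|v\|$ and $\langle B,v\wedge\omega\rangle=v^TB\omega$. Since $B\omega\perp\omega$, it follows that $|\Pi(\omega)B|=\|B\omega\|$. Expressing $B'=R^TBR$ in an eigenbasis of $M$, we get

$$
\mathbb E_u\|BRu\|^2=\sum_{i<j}(\lambda_i+\lambda_j)(B'_{ij})^2\le(\lambda_1+\lambda_2)|B|^2 .
$$

*Step 4: case (ii).* The first sum in $\mathcal L$ is the bi-invariant Laplacian, and the generators in the second commute with $G_0$. So $f_t$ and $f_t^u$ are $G_0$-invariant.

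Write $\omega=(a,b)\in\mathbb R^m\times\mathbb R^{d-m}$, where $a,b\ne0$ almost everywhere. By invariance, the last $d-m$ coordinates of the spherical gradient $v$ of $f_t^u$ form a multiple of $b$. Subtracting that multiple of $\omega$ from $v$ does not change $v\wedge\omega$. We may thus take

$$
T(\omega)=\{\Gamma(v\wedge\omega):v\in\mathbb R^m\times\{0\}\}.
$$

For $v,v'\in\mathbb R^m\times\{0\}$,

$$
\langle\Gamma(v\wedge\omega),\Gamma(v'\wedge\omega)\rangle=s\big[(v\cdot v')\|a\|^2-(v\cdot a)(v'\cdot a)\big]+(v\cdot v')\|b\|^2. \tag{9}
$$

The first term comes from the coordinates $i<j\le m$, and the second from $i\le m<j$. By (9), an orthonormal basis of $\mathbb R^m$ containing $a/\|a\|$ gives an orthogonal basis of $T(\omega)$. Hence $\Pi(\omega)$ has trace $m$, and its diagonal entries with $j\le m$ sum to

$$
(m-1)\,\frac{s\|a\|^2}{s\|a\|^2+\|b\|^2}.
$$

Since $Ru$ is uniform, $\bar\Pi=\mathbb E_u\Pi(Ru)$ does not depend on $R$. It commutes with conjugation by diagonal sign matrices. These act on different $E_{ij}$ by different characters, so $\bar\Pi$ is diagonal. It also commutes with permutations within each of the two blocks of coordinates. Its diagonal entries therefore equal some $c_1$ for $j\le m$, some $c_2$ for $i\le m<j$, and zero otherwise. Taking the trace,

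$$
\binom m2c_1+m(d-m)\,c_2=m. \tag{10}
$$

If $m=1$, the first class is empty and $c_2=1/(d-1)$, as required. If $m\ge2$, then

$$
c_1=\frac2m\,\mathbb E\,\frac{s\|a\|^2}{s\|a\|^2+\|b\|^2}.
$$

This is continuous in $s$, tends to $0$ as $s\to0$, and equals $2/d$ at $s=1$. Because $2/(2d-m-1)<2/d$, we can choose $s$ so that $c_1=2/(2d-m-1)$. Equation (10) then forces $c_2=c_1$, and Step 2 applies with this constant. ∎

We now prove the proposition. Assume $A(w)<\infty$, and take $R$ and $V=(V_1,w')$ as in Section 4. Let $f_V$ be the conditional density of $R$ given $V$, so that $A(w)=\mathbb E\,\mathrm{Ent}(f_V)$.

The pair $(R,V)$ is independent of $x$, and $z=F(rV_1Ru,w')$. Therefore

$$
I(x;z|r)\le I(x;z|r,V)\le I(x;Ru\,|\,r,V)\le\mathbb E\,\mathrm{Ent}(f_V^u).
$$

The last step bounds mutual information by the average divergence from the uniform measure. Lemma A.3(i) now gives (5).

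For spherical inputs with $m\ge d-1$, this is already (6). For $m\le d-2$, fix $V$ and choose $Q\in G$ so that the last $d-m$ columns of $V_1Q^{-1}$ vanish. Let $Q_0$ be uniform on $G_0$ and independent of $(R,x)$, and put $R'=Q_0QR$. Then $V_1R=V_1Q^{-1}R'$, so $z$ is a function of $(r,R'u)$.

The density of $R'$ is left $G_0$-invariant, and by convexity its entropy is at most $\mathrm{Ent}(f_V)$. Repeating the argument with $R'$ and Lemma A.3(ii), and then averaging over $V$, gives (6). ∎

### A.5 Proof of Proposition 5

The $m_*\times d$ matrices with orthonormal rows form a compact manifold of dimension $N=m_*(2d-m_*-1)/2$, on which $SO(d)$ acts transitively. Fix a point $U_0$ of it, and let $U$ be uniform on the subset $\|U-U_0\|\le\delta$. Let $W$ be $U$ padded with zero rows.

Then $A(W)$ is minus the logarithm of the measure of that subset, so

$$
A(W)=N\log(1/\delta)+O(1)\qquad(\delta\to0).
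$$

For spherical $x$, the vector $Uu$ is distributed as the first $m_*$ coordinates of a uniform unit vector. Since $m_*\le d-1$, its differential entropy is finite, and it does not depend on $\delta$. Given $u$, the vector lies in the ball of radius $\delta$ around $U_0u$. Hence

$$
I(x;z|r)=I(u;Uu)\ge m_*\log(1/\delta)-O(1).
$$

No constant smaller than $m_*/N=2/(2d-m_*-1)$ is therefore possible.

For the second claim, let $\Omega$ be antisymmetric and orthogonal, and let $\xi\sim\gamma$ be a row vector. Let $W$ have rows $\xi$ and $\xi\Omega$. For every unit $u$, the vectors $u$ and $\Omega u$ are orthonormal, so $Wu\sim\gamma$. This gives $I(x;z|r)+\mathrm{TC}(z|r)=0$.

The law of $W$ is carried by the set $\{W_2=W_1\Omega\}$. The matrix $WR^{-1}$ lies in this set only if $\xi(\Omega R^{-1}-R^{-1}\Omega)=0$. That event has probability zero, because the rotations commuting with $\Omega$ form a unitary group of dimension $d^2/4<\binom d2$. The laws of $W$ and $WR^{-1}$ are thus mutually singular, and $K\ge A(W)=\infty$. ∎

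### A.6 Proof of Corollary 6

(i) Let $\bar q$ be the average of the marginal $q(w)$ over rotations. It is invariant, so (4) gives

$$
\mathbb E_{\mathcal D}A(w)\le\mathbb E_{\mathcal D}\,\mathrm{KL}(q(w|\mathcal D)\,\|\,\bar q)=I(w;\mathcal D)+A_0. \tag{11}
$$

Apply Proposition 4 for each $(\theta,\mathcal D)$ and average. The statement on nuisances follows as in Achille and Soatto: independence of $y$ and $n$, and then the DPI, give $I(z;y)+I(z;n)\le I(z;y,n)\le I(z;x)$.

(ii) The rows are independent, so (2) gives $I(x;z|r)+\mathrm{TC}(z|r)=\sum_iI(x;z_i|r)$. Apply Proposition 4 to each row. Since $A_0=0$, each row has an invariant marginal, and (11) gives

$$
\sum_i\mathbb E\,A(W_i)\le\sum_iI(W_i;\mathcal D)\le\sum_i\mathbb E\,\mathrm{KL}\Big(q(W_i|\mathcal D)\,\Big\|\prod_jq(W_{ij})\Big)=\mathbb E\,\tilde I(W;\mathcal D).
$$

For Gaussian inputs the constant for one row is $1/(d-1)$, and $I(x;z_i)=I(x;z_i|r)+I(r;z_i)$. By rotational symmetry,

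$$
I(r;z_i)\le I(r;z_i|W_i)\le I(r;x_1)=h(\chi^2_d)-h(\chi^2_{d-1})\le\tfrac12\log\tfrac d{d-1}+\mathrm{Neg}(\chi^2_{d-1}).
$$

This is at most $C/d$ by (F2). ∎

### A.7 Proof of Corollary 7

(i) With independent layers, the activations form a Markov chain. Hence $I(x;z_L)\le I(z_{l-1};\zeta_l)$, and Proposition 4 applies to the right side.

For tightness, let $x$ be uniform on the sphere and let each $\phi_l$ be the identity. Let the $W^l$ be independent and uniform on $\{R\in SO(d):\|R-\mathrm{Id}\|\le\delta\}$. Every $z_l$ is then uniform, so $\Lambda_l=2/d$ and

$$
\Lambda_lA(W^l)=\frac2d\binom d2\log\frac1\delta+O(1)=(d-1)\log\frac1\delta+O(1).
$$

Given $x$, the output lies in the spherical cap $\|z_L-x\|\le L\delta$. Thus $I(x;z_L)\ge(d-1)\log(1/\delta)-O(1)$ for fixed $d$ and $L$, and the ratio tends to 1 as $\delta\to0$.

(ii) Let $p_l$ be the prior of layer $l$, and let $\gamma_l$ be the product Gaussian law of $W^lu$ under $p_l$ for a unit vector $u$. By (2) and the chain rule,

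$$
I(x;\zeta)+\mathrm{TC}(\zeta)\le\sum_l\mathbb E\,\mathrm{KL}\big(p(\zeta_l|x,\zeta_{<l})\,\|\,\gamma_l\big)\le\sum_l\mathbb E\,\mathrm{KL}\big(p(\zeta_l|x,W^{<l})\,\|\,\gamma_l\big).
$$

The second step is convexity of KL, since $\zeta_{<l}$ is a function of $(x,W^{<l})$.

Given $W^{<l}$, the vector $z_{l-1}$ is a function of $x$ and is independent of $W^l$. Lemma A.1 bounds the $l$-th term by $\lambda\,\mathbb E\,\mathrm{KL}(q(W^l|W^{<l})\,\|\,p_l)$. By the chain rule, these terms sum to $\lambda K$. ∎

## Appendix B. Q&A

**Why does the norm of the input need separate treatment?** It passes through weights that contain no information. If $W$ is a uniform rotation, then $A(W)=0$ while $\|z\|=r$. If $W$ is drawn from the Gaussian prior, then $K=0$ while the variance of $z$ still depends on $r$.

**Can $A_0$ be dropped without a symmetry assumption?** No. An algorithm that always returns $W=\mathrm{Id}$ has $I(w;\mathcal D)=0$ and preserves the whole input. The term $A_0$ accounts for such information, which is present without being learned from the data.

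**Is the constant (6) still optimal with $I(w;\mathcal D)$ in place of $A(w)$?** Yes. Let $W_0$ be the weights constructed in the first part of Appendix A.5. Let $\mathcal D$ encode an independent uniform rotation $R$, and let the algorithm return $W_0R^{-1}$. Then $A_0=0$ and $I(w;\mathcal D)=A(W_0)$. For spherical inputs, the information in the activations is the same as for $W_0$.
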